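\documentclass[reprint,amsmath,amssymb,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\id}{\openone}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{suplemma}{Supplemental Lemma}
\newtheorem{supprop}{Supplemental Proposition}

\begin{document}

\title{Deep quantum neural networks remain Gaussian processes until they are half trained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The outputs of a Haar random Quantum Neural Network (QNN) form a Gaussian process when the Hilbert space dimension $d$ is large. We ask whether this is still true once the network has learned something, and find a sharp threshold. For every labeled dataset, the Gibbs posterior of the QNN is a Gaussian process as long as its advantage over guessing stays below one half of the best possible advantage. For perfectly classifiable data this means a training accuracy below $75\%$. We give the mean and the learned kernel explicitly, with no assumption on the number or the overlaps of the training states. The constant is optimal. At every higher accuracy there is a dataset for which the outputs on unseen states have non-Gaussian fluctuations of order one, and we identify their limit as a Haar random QNN of bounded dimension. We also find the nonlinear rule that replaces Gaussian process regression when the labels are of order one, and show that training one Pauli observable changes the kernels of the others.
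\end{abstract}

\maketitle

Wide classical neural networks with random weights are Gaussian Processes (GPs)~\cite{neal}. Garc\'ia-Mart\'in, Larocca and Cerezo proved a counterpart for deep Quantum Neural Networks (QNNs): the expectation values of a Pauli observable after a Haar random circuit form a GP, with the fidelity kernel as covariance~\cite{glc}. Quantitative bounds for such marginals appear in~\cite{meckes}. The result has been extended to symplectic and matchgate circuits, and it now supports a Bayesian framework for regression and classification~\cite{symplectic,jaeger}.

These are theorems about the prior. An output of a Haar random QNN has standard deviation at most $d^{-1/2}$, while labels are of order one. A network that fits its data therefore lies far in the tail of the prior, where a central limit theorem gives no information. So, \emph{how much can a deep QNN learn and still be a GP?}

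Trained QNNs are known to be GPs when they are wide, have small light cones and train lazily~\cite{girardi,melchor}. Deep QNNs with Pauli measurements do not train lazily~\cite{you}. For classical Bayesian networks, the adaptation of the kernel to the data has been studied through mean-field theory~\cite{seroussi} and large deviations~\cite{ptz}. We know of no earlier result on the fluctuations of the posterior of a Haar random QNN.

In this work we answer the question for the Gibbs posterior. It remains a GP, for every dataset, until the accuracy has covered half of the distance between guessing and the optimum. Past that point Gaussianity can fail, and we find what replaces it.

The posterior is normalized by a Harish-Chandra--Itzykson--Zuber (HCIZ) integral~\cite{hciz}. Its leading exponential order is given by a variational problem~\cite{gz,mm}, which is too coarse to detect the fluctuations of an output. Finer asymptotics are available for low rank~\cite{gm} or small coupling~\cite{gn}. A threshold that holds for all datasets requires control at every rank, up to the phase transition, and for spectra that are unbounded on the natural scale. The transition itself is of the type found in lattice gauge theory by Gross, Witten and Wadia~\cite{gww}, and by Br\'ezin and Gross~\cite{bg}.

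\section{Gibbs posteriors and Gaussian processes}

As in~\cite{glc}, let $O$ be a traceless Hermitian operator on $\mathbb{C}^d$ with $O^2=\id$. The output of the circuit $U\in\mathbb{U}(d)$ on a state $\rho$ is
\begin{equation}
C(\rho)=\Tr[\rho X],\qquad X=U^\dagger OU.
\end{equation}
A dataset consists of any number of states $\rho_i$, with labels $y_i=\pm1$ and weights $w_i\geq0$ summing to one. The \emph{training accuracy} is the probability that one measurement of $O$ returns the right label,
\begin{equation}
{\rm Acc}(U)=\sum_i w_i\,\frac{1+y_iC(\rho_i)}{2}.
\end{equation}
The \emph{Gibbs posterior} at inverse temperature $\beta\geq0$ reweights the Haar measure $dU$ by $e^{\beta\,{\rm Acc}(U)}$. That is,
\begin{equation}
d\PP_A\propto e^{\Tr[AX]/2}\,dU,\qquad A=\beta\sum_i w_iy_i\rho_i.
\end{equation}
This is the equilibrium law of Langevin training on $\mathbb{U}(d)$. Among all laws with the same mean accuracy, it is the closest to Haar in relative entropy. Every Hermitian $A$ arises from some dataset, so the setting also covers variational energy minimization.

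We write $\Ex_A$ for averages over $\PP_A$, and measure the progress of training by
\begin{equation}
r=\frac{\Ex_A[{\rm Acc}]-\frac12}{\max_U{\rm Acc}-\frac12}
=\frac{\Ex_A\Tr[AX]}{\max_U\Tr[AX]},
\end{equation}
with $r=0$ if $A\propto\id$. When perfect classification is possible, the mean accuracy is $(1+r)/2$.

\begin{definition}\label{def:gp}
The outputs \emph{form a GP with mean $\mu$ and kernel $\Sigma$} if the following holds as $d\to\infty$. For any fixed number of test states $\varrho_1,\dots,\varrho_l$, which may depend on $d$, the bounded-Lipschitz distance between the law of $\big(\sqrt d\,(C(\varrho_i)-\mu(\varrho_i))\big)_i$ and the centered Gaussian with covariance $d\,\Sigma(\varrho_i,\varrho_j)$ tends to zero.
\end{definition}

The prior has $\mu=0$ and $\Sigma(\rho,\rho')=\Tr[\rho\rho']/d$. If it were exactly Gaussian, the Gibbs weight would shift the mean and leave the kernel unchanged, at every $\beta$.

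\section{Half-trained deep QNNs form GPs}

Table~\ref{tab} summarizes our results. All proofs are in the Supplemental Information (SI).

\begin{table}[t]
\begin{tabular}{|l|l|l|}\hline
Regime & Outputs & Statement\\\hline\hline
$r<1/2$, every dataset & GP, learned kernel & Thms.~\ref{th:gp}, \ref{th:half}\\\hline
$r>1/2$, some datasets & Not a GP & Thms.~\ref{th:cond}, \ref{th:half}\\\hline
Regression, $\OC(d)$ shots & GP, nonlinear mean & Cor.~\ref{cor:reg}\\\hline
Untrained observables & GP, modified kernel & Cor.~\ref{cor:other}\\\hline
\end{tabular}
\caption{\textbf{The posterior of a deep QNN.} For perfectly classifiable data, $r=1/2$ is a training accuracy of $75\%$.}
\label{tab}
\end{table}

\subsection{The Gaussian phase}

Let $a_1,\dots,a_d$ be the eigenvalues of $A$.

\begin{definition}
Let $K\geq1$. We call $A$ \emph{$K$-gapped} if there are $\lambda\in\mathbb{R}$ and $\Delta\geq d/K$ such that, with $E(x)=\sqrt{(x-\lambda)^2+\Delta^2}$ and $E_j=E(a_j)$,
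\begin{equation}\label{eq:gap}
\sum_j\frac1{E_j}=1,\quad \sum_j\frac{a_j-\lambda}{E_j}=0,\quad \sum_jE_j\leq Kd^2.
\end{equation}
\end{definition}

The two equalities are the gap and number equations of the pairing model of superconductivity~\cite{richardson}. The first also governs the strong-coupling solution of Br\'ezin and Gross~\cite{bg}. The gap here is $\Delta$, and the spectrum of $A$ need not have one. Define the increasing function
\begin{equation}\label{eq:f}
f(x)=\sum_j\frac{x+a_j-2\lambda}{E_j\,(E(x)+E_j)}\in(-1,1).
\end{equation}
Write $f[x,y]=\frac{f(x)-f(y)}{x-y}$, with $f[x,x]=f'(x)$. For Hermitian $B,B'$, with entries taken in an eigenbasis of $A$, put
\begin{equation}\label{eq:musigma}
\begin{split}
\mu(B)&=\Tr[Bf(A)],\\
\Sigma(B,B')&=2\sum_{i,j}f[a_i,a_j]\,B_{ij}B'_{ji}.
\end{split}
\end{equation}

\begin{theorem}\label{th:gp}
Let $A$ be $K$-gapped, with $d$ large enough in terms of $K$. For every Hermitian $B$ with $\|B\|_1\leq d$,
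\begin{equation}\label{eq:mgf}
\begin{split}
\log\Ex_A\,e^{\Tr[BX]}={}&\mu(B)+\tfrac12\Sigma(B,B)\\
&+\OC\Big(\frac{\|B\|_1}{d}+\frac{\|B\|_2^3}{d^2}\Big),
\end{split}
\end{equation}
where the constant depends only on $K$. In particular, for fixed $K$ the outputs form a GP with mean $\mu$ and kernel $\Sigma$.
\end{theorem}

For $A=0$ we have $\Delta=d$, and $f$ is
\begin{equation}\label{eq:f0}
f_0(x)=\frac{x}{d+\sqrt{d^2+x^2}}.
\end{equation}
Since $2f_0'(0)=1/d$, this gives the fidelity kernel. In general the kernel weights each pair of eigenvectors of $A$ differently, so it has been learned from the data. It always satisfies $\Sigma(\rho,\rho)\leq\Tr[\rho^2]/\Delta$, so the fluctuations stay on the barren plateau scale $d^{-1/2}$.

\subsection{The non-Gaussian phase}

Next, suppose that the data leave a subspace of bounded dimension unseen.

\begin{theorem}\label{th:cond}
Fix $k_+,k_-\geq1$ and let $k=k_++k_-$. Let $A$ have $d/2-k_+$ positive and $d/2-k_-$ negative eigenvalues, the smallest modulus of which tends to infinity. Suppose that
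\begin{equation*}
\sum_{\pm a_j>0}\frac1{|a_j|}\to\gamma_\pm,\qquad \gamma:=\gamma_++\gamma_-<1.
\end{equation*}
Then the compression of $X$ to $\ker A\cong\mathbb{C}^k$ converges in law to
\begin{equation}
(\gamma_+-\gamma_-)\id+(1-\gamma)\,V^\dagger JV,
\end{equation}
where $V$ is Haar random in $\mathbb{U}(k)$ and $J=\id_{k_+}\oplus(-\id_{k_-})$. Moreover, $\max_U\Tr[AX]-\Ex_A\Tr[AX]\sim d^2/2$.
\end{theorem}

On the unseen subspace, the trained network is thus an untrained QNN of dimension $k$, up to a shift and a scale. Its outputs are bounded and have variance of order one. The signature of $J$ counts the labels of each sign that are missing from a balanced basis.

\subsection{A sharp threshold for all datasets}

We can now state our main result.

\begin{theorem}\label{th:half}
(a) Fix $\epsilon\in(0,\frac12]$. For every dataset and every $\beta$ with $r\leq\frac12-\epsilon$, the matrix $A$ is $(1/\epsilon)$-gapped. Hence the outputs form a GP with the mean and kernel of Eq.~\eqref{eq:musigma}.

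(b) Take $d-2$ orthonormal states with equal weights, half of them with each label, and let $\beta=\kappa d^2$. Let $\psi$ be a pure state orthogonal to all of them. If $\kappa<1$, then $r\to r_\infty=\kappa/2$ and, in law,
\begin{equation*}
\sqrt d\,C(\psi)\to\mathcal{N}\Big(0,\frac{2}{1+\sqrt{1-4r_\infty^2}}\Big).
\end{equation*}
If $\kappa>1$, then $r\to r_\infty=1-\frac1{2\kappa}$ and, in law,
\begin{equation*}
C(\psi)\to{\rm Uniform}\,[1-2r_\infty,\;2r_\infty-1].
\end{equation*}
\end{theorem}

The last case reaches every $r_\infty\in(\frac12,1)$, so the constant $\frac12$ in (a) cannot be raised. For instance, at $70\%$ training accuracy the output on the unseen state is Gaussian with variance $1.25/d$. At $80\%$ it is uniform on $[-0.2,0.2]$, however large $d$ is.

\subsection{Regression with labels of order one}

Ref.~\cite{glc} uses the prior to predict the outputs of an unknown unitary from noisy observations. Suppose that values $y_i\in[-1,1]$ are observed for $C(\rho_1),\dots,C(\rho_m)$, with independent Gaussian noise of variance $\sigma^2$. The exact posterior reweights $dU$ by $\exp(-\sum_i(C(\rho_i)-y_i)^2/2\sigma^2)$. In the noise model of~\cite{glc}, $m/\sigma^2$ is the total number of shots.

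\begin{corollary}\label{cor:reg}
Let $m/\sigma^2\leq Kd$, with $K$ fixed and $m$ arbitrary. The equations
\begin{equation}\label{eq:reg}
\sigma^2t_i=y_i-\Tr[\rho_if_0(A)],\qquad A=2\sum_it_i\rho_i,
\end{equation}
have a unique solution $t\in\mathbb{R}^m$. Define $\mu,\Sigma$ by Eq.~\eqref{eq:musigma} with $f_0$ in place of $f$. Under the exact posterior, the outputs form a GP with mean $\mu$ and kernel
\begin{equation*}
\Sigma(\rho,\rho')-\boldsymbol{s}_\rho^T(\boldsymbol{\Sigma}+\sigma^2\id)^{-1}\boldsymbol{s}_{\rho'},
\end{equation*}
where $(\boldsymbol{s}_\rho)_i=\Sigma(\rho,\rho_i)$ and $\boldsymbol{\Sigma}_{ij}=\Sigma(\rho_i,\rho_j)$.
\end{corollary}

Replacing $f_0$ by its tangent $x/2d$ gives GP regression with the fidelity kernel. The two rules can differ at order one. Take two pure states with inner product $1/2$, both labeled $1$, and $\sigma^2=0.1/d$. On their normalized sum, GP regression predicts the unphysical value $10/9$, whereas $|\mu(\rho)|<1$ for every state.

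\subsection{Untrained observables}

Under the prior, the outputs of different Pauli observables are uncorrelated~\cite{glc}. Training one of them nevertheless affects the others.

\begin{corollary}\label{cor:other}
Let $O$ and $O'$ be distinct non-identity Pauli strings with $OO'=\pm O'O$, and let $A$ be $K$-gapped with $K$ fixed. Under $\PP_A$, the outputs $\langle\psi|U^\dagger O'U|\psi\rangle$ on pure states form a GP with mean zero and kernel
\begin{equation*}
\frac1d\Big(|\langle\psi|\phi\rangle|^2\pm|\langle\psi|f(A)|\phi\rangle|^2\Big).
\end{equation*}
\end{corollary}

\section{Discussion and Outlook}

The GP description of a deep QNN survives a macroscopic amount of learning, provided that the kernel is allowed to change. One number, the ratio $r$, certifies this for any dataset. The worst case is an almost complete set of orthogonal states with equal weights. Other datasets stay Gaussian for longer, as Theorem~\ref{th:gp} applies whenever Eq.~\eqref{eq:gap} holds.

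Several cases remain open. We do not treat the critical point $r=1/2$, or the orthogonal group, to which the determinantal identities in our proof do not apply. The threshold concerns the Gibbs posterior for the accuracy. For the squared loss we reach $\OC(d)$ shots, and it would be interesting to know whether the same threshold appears at order $d^2$. Finally, we describe equilibrium and make no claim on the time needed to reach it.

\section{Methods}

\subsection{Sketch of the proof of our main results}

The generating function in Theorem~\ref{th:gp} is determined by the means $\Ex_{A'}X$ for $A'$ near $A$. To find them, we append one extra eigenvalue $x$ to $A$ and study the mean output $g(x)$ on the extra basis state. The constraint $X^2=\id$ gives
\begin{equation}
g(x)^2+2\sum_jg[x,a_j]=1+\text{error},
\end{equation}
and $f$ solves this equation with no error. Equations of this form are familiar from the pairing model~\cite{richardson}.

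The main difficulty is to bound the error when the $a_j$ may cluster or lie far apart. The HCIZ integrals of projectors obey the classical bilinear identities of the Toda lattice~\cite{sz}, and here all their terms are positive. We deduce from positivity alone that $g$ varies on a scale of at least $\sqrt b$, where $b$ is a ratio of such integrals. Positivity also shows that if $b\ll d^2$, then $\sum_j1/|a_j-x_0|\lesssim1$ at an approximate median $x_0$, after discarding few eigenvalues. This is incompatible with Eq.~\eqref{eq:gap}. We then invert the linearized equation exactly and obtain $g=f+\OC(1/d)$.

For Theorems~\ref{th:cond} and~\ref{th:half}, we represent the posterior by a Gaussian matrix conditioned to be a contraction. When $\gamma<1$ the conditioning has probability bounded below, and a sum rule forces the unseen block to have two eigenvalues. The same representation gives $\max\Tr[AX]-\Ex_A\Tr[AX]\leq d^2/2$ for every $A$. On the other hand, $A$ is gapped whenever $\max\Tr[AX]$ is a constant factor below $d^2$. Together these give the threshold $1/2$.

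\clearpage
\onecolumngrid
\renewcommand\appendixname{Supp. Info.}
\appendix
\section*{Supplemental Information}

Supp. Info.~\ref{si:prel} and~\ref{si:tau} collect exact facts that hold for every $A$. Supp. Info.~\ref{si:mean} computes the posterior mean for gapped $A$. The remaining sections prove the statements of the main text.

\section{Preliminaries}\label{si:prel}

We write $N=d/2$ and $P=(\id+X)/2$. Thus $P$ is a Haar random projector of rank $N$, reweighted by $e^{\Tr[AP]}$. Adding a multiple of $\id$ to $A$ changes neither $\PP_A$ nor
\begin{equation}
L:=\max_U\Tr[AX]=\min_{c}\sum_j|a_j-c|.
\end{equation}
The symbol $\|\cdot\|$ denotes the operator norm of a matrix, or the supremum norm of a function on $\mathbb{R}$. Square brackets denote divided differences. Since $h[x,y]=\int_0^1h'(y+t(x-y))\,dt$, we have $|\partial_x^lh[x,y]|\leq\|h^{(l+1)}\|$.

\begin{suplemma}\label{lem:ball}
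Let $A={\rm diag}(\xi)\oplus{\rm diag}(-\zeta)$ with $\xi,\zeta\in[0,\infty)^N$. Under $\PP_A$, the two diagonal blocks of $P$ have the joint law of $(\id-ZZ^\dagger,Z^\dagger Z)$, where $Z\in\mathbb{C}^{N\times N}$ has density proportional to
\begin{equation}
e^{-H(Z)}\,\mathbf{1}\{\|Z\|<1\},\qquad H(Z)=\sum_{i,j}(\xi_i+\zeta_j)|Z_{ij}|^2.
\end{equation}
In these coordinates $L-\Tr[AX]=2H(Z)$. Moreover, for every Hermitian $A$,
\begin{equation}\label{eq:equi}
L-\Ex_A\Tr[AX]\leq d^2/2.
\end{equation}
\end{suplemma}

\begin{proof}
First let $A=0$. The eigenvalues of the lower block have the Jacobi density $\propto\prod_{i<j}(s_i-s_j)^2$ on $[0,1]^N$~\cite{collins}. By the cosine-sine decomposition, those of the upper block are $1-s_i$. The squared singular values of a uniformly random contraction have the same density. Both pairs of blocks are invariant under independent unitary conjugations, so their laws agree. The formula for $\Tr[AX]$ follows by substitution, and gives the density for general $\xi,\zeta$.

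Subtracting a median brings any $A$ to the stated form. The function
$t^{N^2}\int_{\|Z\|<1}e^{-tH}dZ=\int_{\|Z\|^2<t}e^{-H}dZ$
is nondecreasing in $t$. Its logarithmic derivative at $t=1$ is $N^2-\Ex_AH$, which proves Eq.~\eqref{eq:equi}.
\end{proof}

\begin{suplemma}\label{lem:ward}
Let $P$ be a Haar random projector, of any rank and dimension, reweighted by $e^{\Tr[AP]}$ with $A={\rm diag}(a)$. Then $\Ex P$ is diagonal, and for $a_i\neq a_j$,
\begin{equation}
\Ex|P_{ij}|^2=\frac{\Ex P_{ii}-\Ex P_{jj}}{a_i-a_j}.
\end{equation}
\end{suplemma}

\begin{proof}
Invariance under diagonal unitaries gives $\Ex P_{ij}=\Ex P_{ij}^2=0$ for $i\neq j$. Add $t(|i\rangle\langle j|+|j\rangle\langle i|)$ to $A$. Expanding the exponential, the normalizing constant is multiplied by $1+t^2\Ex|P_{ij}|^2+\OC(t^3)$. But this constant depends only on the eigenvalues, and $a_i,a_j$ move by $\pm t^2/(a_i-a_j)+\OC(t^4)$. Comparing the terms in $t^2$ proves the claim.
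\end{proof}

\section{Positive bilinear identities}\label{si:tau}

Let $\boldsymbol{a}=(a_1,\dots,a_D)$ be a list of real numbers. The HCIZ formula~\cite{hciz} for a Haar random projector $P$ of rank $n$ on $\mathbb{C}^D$ reads
\begin{equation}\label{eq:tau}
\tau_n:=\sum_{|S|=n}\frac{\exp\sum_{i\in S}a_i}{\prod_{i\in S,\,j\notin S}(a_i-a_j)}=c_{n,D}\,\Ex\,e^{\sum_ja_jP_{jj}},\qquad c_{n,D}>0.
\end{equation}
Hence $\tau_n$ extends to a smooth, symmetric and strictly positive function on $\mathbb{R}^D$. It satisfies $\sum_j\partial_j\log\tau_n=n$, where $\partial_j=\partial/\partial a_j$. Identities proved for distinct entries extend by continuity. We only need $n$ close to $D/2$ with $D$ large, so all indices below are in range.

A superscript means that entries are appended to the list, as in $\tau_n^x$ and $\tau_n^{xy}$. Define
\begin{equation}
b_n=\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2},\quad
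u_n(x)=\frac{\tau_{n+1}^x\tau_{n-1}}{\tau_n^x\tau_n},\quad
v_n(x)=\frac{b_n}{u_n(x)},\quad
R_{n,j}=\partial_j\log\frac{\tau_{n+1}}{\tau_n},\quad
p_n(x)=\partial_x\log\tau_n^x.
\end{equation}
The next identities are the standard ones for the Geronimus transform of orthogonal polynomials~\cite{sz}. We derive them because their signs matter.

\begin{supprop}
There are constants $\alpha_n$, depending on the list, such that
\begin{gather}
u_{n+1}(x)-v_n(x)=x-\alpha_n,\label{eq:rec}\\
u_n[x,y]=\frac{\tau_{n+1}^{xy}\tau_{n-1}}{\tau_n^x\tau_n^y},\qquad
1-u_n[x,y]=\frac{\tau_n^{xy}\tau_n}{\tau_n^x\tau_n^y}.\label{eq:hirota}
\end{gather}
In particular $0<u_n'<1$ and $0<-v_n'<1$, and $u_n$ increases from $0$ to $\infty$.
\end{supprop}

\begin{proof}
Let $\langle h\rangle=\frac1{2\pi i}\oint h(z)e^z\prod_j(z-a_j)^{-1}dz$, on a circle enclosing all poles. By residues and the Cauchy--Binet formula,
$\det[\langle z^{i+j}\rangle]_{0\leq i,j<n}=(-1)^{n(n-1)/2}\tau_n\neq0$.
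So the monic orthogonal polynomials $\pi_n$ exist, $\langle\pi_n^2\rangle=(-1)^n\tau_{n+1}/\tau_n$, and
\begin{equation*}
z\pi_n=\pi_{n+1}+\alpha_n\pi_n-b_n\pi_{n-1}.
\end{equation*}

Put $q_n(x)=\langle\pi_n/(z-x)\rangle$. Appending $x$ divides the weight by $z-x$. Write the new Hankel determinant of size $n+1$ in the bases $\pi_0,\dots,\pi_n$ and $1,(z-x),\dots,(z-x)z^{n-1}$. Its last row is $(q_n(x),0,\dots,0)$, and expanding along it gives $q_n(x)=\tau_{n+1}^x/\tau_n$. Thus $u_n=q_n/q_{n-1}$. Since $\langle\pi_n\rangle=0$, the $q_n$ obey the same recurrence as the $\pi_n$, which is Eq.~\eqref{eq:rec}.

After appending $y$, the monic orthogonal polynomial of degree $n$ is $\pi_n-u_n(y)\pi_{n-1}$. The formula for $q_n$, applied to that list, gives
\begin{equation*}
\frac{\tau_{n+1}^{xy}}{\tau_n^y}=\frac{q_n(x)-u_n(y)q_{n-1}(x)}{x-y}=q_{n-1}(x)\,u_n[x,y].
\end{equation*}
This is the first identity in Eq.~\eqref{eq:hirota}. The second follows by substituting it into
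$1-u_n[x,y]=-v_{n-1}[x,y]=b_{n-1}u_{n-1}[x,y]/(u_{n-1}(x)u_{n-1}(y))$.
The final claims follow from positivity and Eq.~\eqref{eq:rec}.
\end{proof}

\begin{supprop}
Let a hat denote the list with $a_j$ removed. Then
\begin{gather}
0<R_{n,j}\leq\hat b_n^{-1/2},\qquad \sum_jR_{n,j}=1,\label{eq:R}\\
\partial_j\log\tau_n-\partial_j\log\tau_n^x=R_{n-1,j}\,u_n[x,a_j],\qquad
p_n(x)=\sum_jR_{n-1,j}\,u_n[x,a_j],\label{eq:p}\\
\nu_j:=R_{n-1,j}\,u_n(a_j)=1-R_{n,j}\,v_n(a_j)\in(0,1),\qquad\sum_j\nu_j=n.\label{eq:nu}
\end{gather}
\end{supprop}

\begin{proof}
Put $y=a_j$, so that $\tau_n=\hat\tau_n^y$. By Eq.~\eqref{eq:hirota},
\begin{equation}\label{eq:Rtau}
R_{n,j}=\frac{\hat u_n'(y)}{\hat u_n(y)}=\frac{\tau_{n+1}^y\hat\tau_n}{\tau_{n+1}\tau_n}>0.
\end{equation}
Its square is $-\hat u_n'\hat v_n'/\hat b_n\leq1/\hat b_n$. Its sum over $j$ is $(n+1)-n$. This proves Eq.~\eqref{eq:R}.

Let $s=\hat u_n[x,y]$. By Eq.~\eqref{eq:hirota}, up to factors that do not depend on $y$, the quantity $1-s$ equals $\tau_n^x/\tau_n$ and $s/(1-s)$ equals $\tau_{n+1}^x/\tau_n^x$. Hence, using Eq.~\eqref{eq:Rtau} for the lists with and without $x$,
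\begin{equation*}
\partial_j\log\frac{\tau_n}{\tau_n^x}=\frac{\partial_ys}{1-s}=s\,R^x_{n,j}
=\frac{\tau_{n+1}^{xy}\hat\tau_{n-1}}{\tau_n^x\tau_n}=R_{n-1,j}\,u_n[x,y].
\end{equation*}
The left side sums over $j$ to $n-(n-p_n(x))$, which proves Eq.~\eqref{eq:p}.

Eqs.~\eqref{eq:Rtau} and~\eqref{eq:hirota} also give $R_{n-1,j}u_n(y)=\hat u_n'(y)$ and $R_{n,j}v_n(y)=1-\hat u_n'(y)$. Finally, let $x\to-\infty$. Then $|x|\,p_n(x)\to\sum_j\nu_j$ by Eq.~\eqref{eq:p}, while $\tau_n^x\sim|x|^{-n}\tau_n$ by Eq.~\eqref{eq:tau}. So the limit is $n$.
\end{proof}

The next inequality describes the lists for which $b_n$ can be small.

\begin{supprop}\label{prop:sep}
Let $b=b_n$. There are $x_0\in\mathbb{R}$ and $\theta_j\in(0,1]$, with $\theta_j=1$ if $a_j=x_0$, such that
\begin{equation}\label{eq:sep}
\sum_j\theta_j\leq2\sqrt b,\qquad\sum_{j:\,a_j\neq x_0}\frac{1-\theta_j}{|a_j-x_0|}\leq1.
\end{equation}
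At least $n-\sqrt b$ entries lie above $x_0$, and at least $D-n-\sqrt b$ lie below it.
\end{supprop}

\begin{proof}
Choose $x_0$ with $u_n(x_0)=v_n(x_0)=\sqrt b$, and let $\theta_j=\sqrt b/\max\{u_n(a_j),v_n(a_j)\}$. Then
\begin{equation*}
\theta_j\leq\nu_j\frac{\sqrt b}{u_n(a_j)}+(1-\nu_j)\frac{\sqrt b}{v_n(a_j)}=\sqrt b\,(R_{n-1,j}+R_{n,j}),
\end{equation*}
which gives the first bound. Since $p_{n+1}-p_n=u_n'/u_n>0$, Eqs.~\eqref{eq:p} and~\eqref{eq:rec} give
\begin{equation*}
1>p_n(x_0)+1-p_{n+1}(x_0)=\sum_j\big(R_{n-1,j}\,u_n[x_0,a_j]-R_{n,j}\,v_n[x_0,a_j]\big).
\end{equation*}
Every term is positive. For $a_j>x_0$, the $j$-th term equals
\begin{equation*}
\frac{\nu_j(1-\theta_j)+(1-\nu_j)(\theta_j^{-1}-1)}{|a_j-x_0|}\geq\frac{1-\theta_j}{|a_j-x_0|}.
\end{equation*}
For $a_j<x_0$ the same holds with $\nu_j$ and $1-\nu_j$ exchanged. This gives the second bound.

If $a_j\leq x_0$, then $\nu_j\leq\sqrt b\,R_{n-1,j}$. So the $\nu_j$ with $a_j>x_0$ sum to at least $n-\sqrt b$, and each is less than one. The count below $x_0$ follows in the same way from $1-\nu_j$.
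\end{proof}

\section{The posterior mean}\label{si:mean}

In this section $A$ is $K$-gapped, with eigenvalue list $\boldsymbol{a}$. We shift $A$ so that $\lambda=0$, and note that Eq.~\eqref{eq:gap} forces $\Delta\leq d$. Implied constants depend only on $K$, and $d$ is large in terms of $K$. We call a list $\boldsymbol{a}'$ of length $d$ \emph{nearby} if $\sum_j|a_j'-a_j|\leq2Kd$.

\subsection{Regularity}

\begin{supprop}\label{prop:b}
Take a nearby list, and delete at most one entry or append at most two arbitrary entries. For the resulting list and $|n-N|\leq1$, we have $b_n=\Omega(d^2)$.
\end{supprop}

\begin{proof}
Apply Supplemental Proposition~\ref{prop:sep}. Discard the appended entries, and restore a deleted one with $\theta_j=1$. The entries $a_j'$ then satisfy the second bound in Eq.~\eqref{eq:sep}, we have $\sum_j\theta_j\leq2\sqrt b+1$, and at least $N-\sqrt b-3$ entries lie on each side of $x_0$.

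We may assume that $\sqrt b+3\leq d/4$. Then $|x_0|\,d/4\leq\sum_j|a_j'|\leq2Kd^2$. The convex function $x\mapsto\sum_j|a_j'-x|$ has a subgradient of modulus at most $2\sqrt b+6$ at $x_0$. Therefore
\begin{equation*}
\sum_j|a_j'-x_0|\leq\sum_j|a_j|+\OC\big(d(\sqrt b+1)\big).
\end{equation*}
For $\theta\in[0,1]$ we have $\sqrt{x^2+\Delta^2}\leq|x|+\theta\Delta+(1-\theta)\Delta^2/(2|x|)$. Also, by Eq.~\eqref{eq:gap}, the convex function $c\mapsto\sum_j\sqrt{(a_j-c)^2+\Delta^2}$ is smallest at $c=0$. Hence
\begin{equation*}
\sum_jE_j\leq2Kd+\sum_j\sqrt{(a_j'-x_0)^2+\Delta^2}\leq\sum_j|a_j|+\frac{\Delta^2}2+\OC\big(d(\sqrt b+1)\big).
\end{equation*}
On the other hand, Eq.~\eqref{eq:gap} and Jensen's inequality give
\begin{equation*}
\sum_j(E_j-|a_j|)-\frac{\Delta^2}2=\sum_j\frac{(E_j-|a_j|)^2}{2E_j}\geq\sum_j\frac{\Delta^4}{8E_j^3}\geq\frac{d^2}{8K^7}.
\end{equation*}
Comparing the last two displays proves the claim.
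\end{proof}

\begin{supprop}\label{prop:smooth}
For every nearby list,
\begin{equation}
R_{N-1,j},\ \|u_N''\|=\OC(d^{-1}),\qquad \|u_N'''\|,\ \|\partial_jp_N\|=\OC(d^{-2}).
\end{equation}
\end{supprop}

\begin{proof}
For any list, let $W(x,y)=\partial_x\log(\tau_{n+1}^{xy}/\tau_n^{xy})$. It has the two forms
\begin{equation*}
W(x,y)=(\log u_n^y)'(x)=p_{n+1}^y(x)-p_n^y(x),
\end{equation*}
and $0<W\leq(b_n^y)^{-1/2}$ by Eq.~\eqref{eq:R}. By Eq.~\eqref{eq:hirota}, $u_n'/(1-u_n')$ is proportional to $\tau_{n+1}^{xx}/\tau_n^{xx}$. Differentiating this relation, and the first part of Eq.~\eqref{eq:p}, gives
\begin{equation}\label{eq:der}
u_n''(x)=2u_n'(x)\big(1-u_n'(x)\big)W(x,x),\qquad
\partial_jp_n(x)=-R_{n-1,j}\,\partial_xu_n[x,a_j].
\end{equation}
With Eq.~\eqref{eq:R} and Supplemental Proposition~\ref{prop:b}, this proves all the bounds except the one on $u_N'''$.

For that one, it suffices to show that both partial derivatives of $W$ are $\OC(d^{-2})$ when $n=N$. Apply Eq.~\eqref{eq:der} to the list with $y$ appended. Its first part gives $0<(u_N^y)''/u_N^y\leq2W(b_N^{xy})^{-1/2}$. So $\partial_xW=(u_N^y)''/u_N^y-W^2=\OC(d^{-2})$. Its second part, with $j$ the index of $y$, gives $|\partial_yp_n^y|\leq b_{n-1}^{-1/2}\|(u_n^y)''\|=\OC(d^{-2})$ for $n=N,N+1$. So $\partial_yW=\OC(d^{-2})$.
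\end{proof}

\subsection{Solving the sum rule}

\begin{supprop}\label{prop:mean}
Let $f$ be the function~\eqref{eq:f} associated with $A$. If $A'$ is Hermitian and $\|A'-A\|_1\leq2Kd$, then
\begin{equation}
\|\Ex_{A'}X-f(A')\|=\OC(1/d).
\end{equation}
\end{supprop}

\begin{proof}
Write $p=p_N$, $u=u_N$ and $R_j=R_{N-1,j}$ for the list $\boldsymbol{a}$, and let $g=2p-1$.

\emph{Step 1: the equation for $g$.} By symmetry, $\partial_j\log\tau_N^x=p(a_j)$ at $x=a_j$. So Eq.~\eqref{eq:p} gives
\begin{equation}\label{eq:diag}
\partial_j\log\tau_N=p(a_j)+R_ju'(a_j).
\end{equation}
Summing over $j$ shows that $|\sum_jg(a_j)|\leq2$.

Now take a projector of rank $N$ on $\mathbb{C}^{d+1}$, reweighted according to the list $(x,\boldsymbol{a})$, and give $x$ the index $0$. Then $\Ex P_{00}=p$ and $\Ex P_{00}^2=p^2+p'$, where $p'(x)=\sum_jR_ju[x,x,a_j]$. By Eqs.~\eqref{eq:p} and~\eqref{eq:diag},
\begin{equation*}
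\Ex P_{jj}=p(a_j)-R_j(x-a_j)\,u[x,a_j,a_j].
\end{equation*}
Average the identity $P_{00}=P_{00}^2+\sum_j|P_{0j}|^2$ using Supplemental Lemma~\ref{lem:ward}. Since $u[x,x,a]+u[x,a,a]=u'[x,a]$, the result is
\begin{equation}\label{eq:g}
g(x)^2+2\sum_jg[x,a_j]=1-4e(x),\qquad e(x)=\sum_jR_j\,u'[x,a_j].
\end{equation}
By Supplemental Proposition~\ref{prop:smooth} and $\sum_jR_j=1$, we have $\|e\|=\OC(d^{-1})$ and $\|e'\|,\|g''\|=\OC(d^{-2})$.

\emph{Step 2: the equation for $f$.} For a function $h$, let $S_h(x)=\sum_jh(a_j)/(x-a_j)$, and put $\Phi=S_{1/E}$. Then $f(x)=\sum_jE[x,a_j]/E_j=E(x)\Phi(x)-S_1(x)$. In particular $\|f''\|\leq\|E'''\|=\OC(d^{-2})$. Also,
\begin{equation*}
f^2+2\sum_jf[x,a_j]=f^2+2fS_1-2S_f=E^2\Phi^2-S_1^2-2S_f.
\end{equation*}
The right side is rational, with possible poles only at the $a_j$, where the left side is smooth. By Eq.~\eqref{eq:gap}, $\Phi=x^{-1}+\OC(x^{-3})$ at infinity. So the right side is $1-2x^{-1}\sum_jf(a_j)+\OC(x^{-2})$ there. By Liouville's theorem,
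\begin{equation}\label{eq:feq}
f(x)^2+2\sum_jf[x,a_j]=1,\qquad\sum_jf(a_j)=0.
\end{equation}

\emph{Step 3: inversion.} Let $\delta=g-f$ and $\eta=-2e-\delta^2/2$. Subtracting Eq.~\eqref{eq:feq} from Eq.~\eqref{eq:g} gives
\begin{equation}\label{eq:delta}
E\,\Phi\,\delta=S_\delta+\eta.
\end{equation}
The function $\Phi$ is the Stieltjes transform of a centered probability measure. Its zeros $z_l$ are therefore real and simple, one between each two consecutive distinct eigenvalues, and
\begin{equation*}
\frac1{\Phi(x)}=x-\sum_l\frac{\omega_l}{x-z_l},\qquad\omega_l>0,\qquad\sum_l\omega_l=\sum_j\frac{a_j^2}{E_j}\leq Kd^2.
\end{equation*}
The rational function $S_\delta/\Phi$ is regular at the $a_j$ and tends to $\sum_j\delta(a_j)$ at infinity. By Eq.~\eqref{eq:delta}, $S_\delta(z_l)=-\eta(z_l)$, so its residue at $z_l$ is $\omega_l\eta(z_l)$. Dividing Eq.~\eqref{eq:delta} by $\Phi$ thus gives the exact formula
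\begin{equation}\label{eq:inv}
E(x)\delta(x)=\sum_j\delta(a_j)+x\,\eta(x)-\sum_l\omega_l\,\eta[x,z_l].
\end{equation}
As $E(x)\geq\max\{|x|,d/K\}$, we obtain
\begin{equation}\label{eq:boot}
\|\delta\|\leq\OC(1/d)+\tfrac12\|\delta\|^2+K^2d\,\|\delta\|\,\|\delta'\|.
\end{equation}
Landau's inequality $\|\delta'\|^2\leq2\|\delta\|\|\delta''\|$ gives $d\,\|\delta'\|=\OC(\|\delta\|^{1/2})$. Since $\|\delta\|\leq2$, there is $M=M(K)$ with $\|\delta\|\leq M/d+M\|\delta\|^{3/2}$. Hence
\begin{equation}\label{eq:dich}
\|\delta\|\leq2M/d\qquad\text{or}\qquad\|\delta\|\geq1/(4M^2).
\end{equation}

\emph{Step 4: continuity.} For $t\in[0,1]$ put
\begin{equation*}
c_j(t)=\sqrt{1-t^2a_j^2/E_j^2},\qquad\Delta(t)=\sum_jc_j(t),\qquad a_j(t)=\frac{t\,\Delta(t)\,a_j}{c_j(t)\,E_j}.
\end{equation*}
This path joins the zero list to $\boldsymbol{a}$. Along it $E_j(t)=\Delta(t)/c_j(t)$, the two equalities in Eq.~\eqref{eq:gap} hold, $\Delta(t)\geq\Delta$ and $E_j(t)\leq KE_j$. So every point is $K^2$-gapped, and Eq.~\eqref{eq:dich} holds with one value of $M$ for the whole path. The norm $\|\delta\|$ is continuous in $t$, by Eq.~\eqref{eq:f} and the bound on $\|\partial_jp\|$.

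At $t=0$ there are no zeros $z_l$, so the last term of Eq.~\eqref{eq:boot} is absent. There, $g$ is increasing with $|g|\leq1$ and $g(0)=-1/(d+1)$, while $f_0(x)$ has the sign of $x$. Thus $\|\delta\|\leq1+1/d$, and Eq.~\eqref{eq:boot} gives $\|\delta\|=\OC(1/d)$. The first alternative in Eq.~\eqref{eq:dich} therefore holds for all $t$.

\emph{Step 5: conclusion.} By Lidskii's theorem~\cite{bhatia}, the eigenvalues of $A'$, taken in the same order as those of $A$, form a nearby list. By Supplemental Proposition~\ref{prop:smooth}, passing to this list changes $g$ by $\OC(1/d)$ uniformly. The matrix $\Ex_{A'}P$ is diagonal in an eigenbasis of $A'$, with entries given by Eq.~\eqref{eq:diag} for that list. Since $R_ju'=\OC(1/d)$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{th:gp}}

\begin{proof}
Let $h(s)=\Tr[Bf(A+2sB)]$. By Supplemental Proposition~\ref{prop:mean},
\begin{equation*}
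\log\Ex_Ae^{\Tr[BX]}=\int_0^1\Tr[B\,\Ex_{A+2sB}X]\,ds=\int_0^1h(s)\,ds+\OC(\|B\|_1/d).
\end{equation*}
We have $h(0)=\mu(B)$. The Daleckii--Krein formulas~\cite{bhatia} give $h'(0)=\Sigma(B,B)$ and
\begin{equation*}
h''(s)=8\sum_{i,j,l}f[a_i',a_j',a_l']\,B_{ij}B_{jl}B_{li},
\end{equation*}
in an eigenbasis of $A+2sB$ with eigenvalues $a_i'$. Since $\sum|B_{ij}B_{jl}B_{li}|\leq\|B\|_2^3$, we get $|h''|\leq4\|f''\|\|B\|_2^3=\OC(\|B\|_2^3/d^2)$. This proves Eq.~\eqref{eq:mgf}.

For $B=\sqrt d\sum_{i\leq l}t_i\varrho_i$ with fixed $t_i$, the error is $\OC(d^{-1/2})$. As $0<f'\leq1/(2\Delta)$, the covariances $d\,\Sigma(\varrho_i,\varrho_j)$ are bounded by $K$. Along any subsequence on which they converge, the moment generating function converges to that of the limiting Gaussian. This gives Definition~\ref{def:gp}, and also the convergence of all mixed moments.
\end{proof}

\section{Proof of Theorem~\ref{th:cond}}

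We first need a norm bound. It combines two known facts about last passage percolation.

\begin{suplemma}\label{lem:norm}
Let $Z$ be a rectangular matrix of independent centered complex Gaussians with $\Ex|Z_{ij}|^2=1/(\xi_i+\zeta_j)$. If $-\zeta_j<z<\xi_i$ for all $i,j$, then
\begin{equation}
\Ex\|Z\|^2\leq\sum_i\frac1{\xi_i-z}+\sum_j\frac1{\zeta_j+z}.
\end{equation}
\end{suplemma}

\begin{proof}
Let $w_{ij}$ be independent exponential variables with rates $\xi_i+\zeta_j$. Define $T_{i,j}=w_{ij}+\max\{T_{i-1,j},T_{i,j-1}\}$, with $T=0$ on the axes. By~\cite{dw}, $\|Z\|^2$ has the law of $T$ at the far corner.

Following~\cite{bcs}, we increase $T$ by giving the two axes independent exponential increments with rates $\xi_i-z$ and $\zeta_j+z$. A cell with incoming increments $I,I'$ has outgoing increments $w+(I-I')_+$ and $w+(I'-I)_+$. This pair has the same law as $(I,I')$, because $\min\{I,I'\}$ is independent of $I-I'$ and has the law of $w$. By induction over the cells, the increments along every down-right path are independent with the original rates. Summing their means gives the bound.
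\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}]
Use Supplemental Lemma~\ref{lem:ball}, with $\xi_i=0$ exactly for $i\leq k_+$ and $\zeta_j=0$ exactly for $j\leq k_-$. Let $Z_0$ be the corresponding $k_+\times k_-$ corner of $Z$, and let $a_*\to\infty$ be the smallest nonzero $|a_j|$. Let $\mathbb{Q}$ be the law under which $Z_0$ is a uniformly random contraction and the other entries are independent Gaussians of variance $1/(\xi_i+\zeta_j)$. The posterior law of $Z$ is $\mathbb{Q}$ conditioned on $\|Z\|<1$.

\emph{The conditioning has probability bounded below.} Delete the first $k_+$ rows of $Z$ and apply Supplemental Lemma~\ref{lem:norm} with $z=\sqrt{a_*}$. Then delete the first $k_-$ columns instead and take $z=-\sqrt{a_*}$. Both submatrices have mean squared norm at most $\gamma+o(1)$. Fix $\epsilon>0$ with $\sqrt\gamma<1-2\epsilon$. All variances are at most $1/a_*$. So, by Gaussian concentration, both norms are at most $1-2\epsilon$ with probability tending to one.

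Parrott's theorem~\cite{parrott} says that the minimum of $\|Z\|$ over $Z_0$ is the larger of these two norms. Every $Z_0$ within distance $\epsilon$ of a minimizer then gives $\|Z\|<1$. Hence $\mathbb{Q}(\|Z\|<1)\geq\epsilon^{2k_+k_-}-o(1)$. Convergence in probability or in $L^1$ therefore passes from $\mathbb{Q}$ to the posterior.

\emph{Laws of large numbers.} Under $\mathbb{Q}$, $H$ is a sum of $N^2-k_+k_-$ independent standard exponentials. So $H/N^2\to1$ in $L^1$, which proves the last claim of the theorem. Likewise, in probability, $\sum_{j>k_-}|Z_{ij}|^2\to\gamma_-$ for $i\leq k_+$, and $\sum_{i>k_+}|Z_{ij}|^2\to\gamma_+$ for $j\leq k_-$. Also,
\begin{equation}\label{eq:lln}
\sum_{a_j\neq0}\frac{P_{jj}}{a_j}=\sum_{i>k_+}\frac1{\xi_i}-\sum_{i,j}\Big(\frac{\mathbf{1}\{i>k_+\}}{\xi_i}+\frac{\mathbf{1}\{j>k_-\}}{\zeta_j}\Big)|Z_{ij}|^2\longrightarrow\gamma_+-\gamma_+\gamma_-.
\end{equation}
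Indeed, the nonzero terms of the double sum are independent exponentials with means $1/(\xi_i\zeta_j)$, $1/\xi_i^2$ or $1/\zeta_j^2$. These means tend to zero uniformly, and their sum tends to $\gamma_+\gamma_-$. The left side of Eq.~\eqref{eq:lln} is bounded under the posterior, so its mean converges too.

\emph{The unseen block.} Let $Q$ be a subsequential limit in law of the compression of $P$ to $\ker A$. Its law is invariant under conjugation by $\mathbb{U}(k)$. By the limits above, its first diagonal entry is at most $1-\gamma_-$ and its last is at least $\gamma_+$, almost surely. Invariance extends both bounds to a countable dense set of unit vectors. The contributions of $Z_0$ to the trace cancel. Thus, almost surely,
\begin{equation}\label{eq:Q}
\gamma_+\id\leq Q\leq(1-\gamma_-)\id,\qquad\Tr Q=k_+(1-\gamma_-)+k_-\gamma_+.
\end{equation}
For $a_i=0$, the identity $P^2=P$ and Supplemental Lemma~\ref{lem:ward} give
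\begin{equation*}
\Ex_AP_{ii}=\sum_{a_j=0}\Ex_A|P_{ij}|^2+\sum_{a_j\neq0}\frac{\Ex_AP_{jj}-\Ex_AP_{ii}}{a_j}.
\end{equation*}
Sum over these $i$ and pass to the limit with Eq.~\eqref{eq:lln}. The result is
\begin{equation*}
\Ex\Tr\big[(Q-\gamma_+\id)\big((1-\gamma_-)\id-Q\big)\big]=0.
\end{equation*}
By Eq.~\eqref{eq:Q}, $Q$ has only the eigenvalues $1-\gamma_-$ and $\gamma_+$, with multiplicities $k_+$ and $k_-$. Invariance now determines its law, and $2Q-\id$ is the stated limit.
\end{proof}

\section{Proof of Theorem~\ref{th:half}}

\begin{proof}
(a) Eq.~\eqref{eq:equi} says that $(1-r)L\leq d^2/2$. So $L\leq d^2/(1+2\epsilon)\leq(1-\epsilon)d^2$.

For each $\Delta>0$, let $\lambda$ be the unique minimizer of $\sum_jE_j$. It is continuous in $\Delta$ and satisfies the second equality in Eq.~\eqref{eq:gap}. Comparing with a median gives $\sum_jE_j\leq L+d\Delta$. At $\Delta=\epsilon d$, the Cauchy--Schwarz inequality therefore yields
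\begin{equation*}
\sum_j\frac1{E_j}\geq\frac{d^2}{\sum_jE_j}\geq1.
\end{equation*}
At $\Delta=d$ we have $\sum_j1/E_j\leq1$. So the first equality holds for some $\Delta\in[\epsilon d,d]$, and there $\sum_jE_j\leq2d^2\leq d^2/\epsilon$. Now apply Theorem~\ref{th:gp}.

(b) Here $A$ has two zero eigenvalues, the others are $\pm a$ with $a=\kappa d^2/(d-2)$, and $L=\kappa d^2$.

If $\kappa<1$, the argument in (a) shows that $A$ is $K$-gapped for a fixed $K$, and $\lambda=0$ by symmetry. The equation $(d-2)/E(a)+2/\Delta=1$ gives $E(a)\sim d$ and $\Delta\sim d\sqrt{1-\kappa^2}$. Hence $r=f(a)+\OC(1/d)\to\kappa/2$. The output on $\psi$ has mean $\mu=f(0)=0$ and kernel
\begin{equation*}
2f'(0)=\sum_j\frac{2}{E_j(\Delta+E_j)}\sim\frac{2}{d\,(1+\sqrt{1-\kappa^2})}.
\end{equation*}

If $\kappa>1$, Theorem~\ref{th:cond} applies with $k_\pm=1$ and $\gamma_\pm=1/(2\kappa)$. It gives $1-r\to1/(2\kappa)$, and so $1-\gamma=2r_\infty-1$. For $k=2$, $\langle\psi|V^\dagger JV|\psi\rangle$ is a coordinate of a uniform point on the Bloch sphere, which is uniform on $[-1,1]$.
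\end{proof}

\section{Proof of Corollary~\ref{cor:reg}}

\begin{proof}
Let $F'=f_0$. Eq.~\eqref{eq:reg} is the stationarity condition for the strongly convex function
$\frac12\Tr F(2\sum_it_i\rho_i)+\frac{\sigma^2}2|t|^2-t\cdot y$,
so it has a unique solution. This solution satisfies $|t_i|\leq2/\sigma^2$, and hence $\|A\|_1\leq4Kd$.

The zero matrix is $(2K+1)$-gapped. Apply Supplemental Proposition~\ref{prop:mean} to it, with $A'=A+2sB$. The proof of Theorem~\ref{th:gp} then gives Eq.~\eqref{eq:mgf} for $\PP_A$, with $f_0$ in place of $f$.

Put $Y(\rho)=\sqrt d\,(C(\rho)-\mu(\rho))$. Since $y_i=\mu(\rho_i)+\sigma^2t_i$, expanding the squares shows that the exact posterior is $\PP_A$ reweighted by $e^{-\Lambda/2}$, where
\begin{equation*}
\Lambda=\frac1{d\sigma^2}\sum_{i=1}^mY(\rho_i)^2.
\end{equation*}
Let $\widetilde Y$ be the centered GP with kernel $d\,\Sigma$, and define $\widetilde\Lambda$ from it in the same way. Mixed moments of $Y$ and $\widetilde Y$ of any fixed order differ by $o(1)$ along every sequence of states, and hence uniformly in the states. The coefficients in $\Lambda$ sum to at most $K$. So the same is true of the moments of $(\Lambda,Y(\varrho_1),\dots,Y(\varrho_l))$ and of its counterpart built from $\widetilde Y$.

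The counterpart has uniformly subexponential tails, so its subsequential limits are determined by their moments. The two vectors therefore have the same limits along subsequences. This persists after reweighting, because $e^{-\Lambda/2}$ is bounded and continuous, with mean bounded below by Jensen's inequality. Finally, reweighting $\widetilde Y$ by $e^{-\widetilde\Lambda/2}$ is Gaussian conditioning on noisy observations equal to zero. This gives the stated kernel.
\end{proof}

\section{Proof of Corollary~\ref{cor:other}}

\begin{proof}
Decompose $\mathbb{C}^d$ into the eigenspaces of $O$. The law $\PP_A$ is invariant under $U\mapsto(V_+\oplus V_-)U$. Take $V_\pm$ independent and Haar random, condition on $U$, and write $U\psi=\psi_+\oplus\psi_-$. Then $\langle\psi_\pm|\phi_\pm\rangle=\frac12\langle\psi|(\id\pm X)|\phi\rangle$.

If $O'$ commutes with $O$, it is block diagonal. Each block is a traceless involution, since $\Tr O'=\Tr[OO']=0$. The output is then the sum of the outputs of two independent Haar random QNNs of dimension $N$. By Eq.~\eqref{eq:mgf} with $A=0$, it is asymptotically Gaussian with kernel
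\begin{equation*}
\frac{|\langle\psi_+|\phi_+\rangle|^2+|\langle\psi_-|\phi_-\rangle|^2}N=\frac{|\langle\psi|\phi\rangle|^2+|\langle\psi|X|\phi\rangle|^2}d.
\end{equation*}

If $O'$ anticommutes with $O$, it exchanges the two eigenspaces. The output is then $2\,{\rm Re}\,\langle\psi_-|V|\psi_+\rangle$, with $V$ Haar random in $\mathbb{U}(N)$. A block of $\sqrt N\,V$ of fixed size converges to independent standard complex Gaussians~\cite{petz}. This gives the kernel
\begin{equation*}
\frac2N\,{\rm Re}\big[\langle\phi_+|\psi_+\rangle\langle\psi_-|\phi_-\rangle\big]=\frac{|\langle\psi|\phi\rangle|^2-|\langle\psi|X|\phi\rangle|^2}d.
\end{equation*}

Both approximations are uniform in $U$. By Eq.~\eqref{eq:mgf}, $\langle\psi|(X-f(A))|\phi\rangle\to0$ in probability, which completes the proof.
\end{proof}

\end{document}
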